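# Sparse evolution on a tree identifies latent causal networks from one sample per environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results in causal representation learning usually require the latent variables to be well measured, through an invertible mixing, dedicated observed children, or an encoder shared by all environments. We show that evolution along a tree can replace these requirements. Consider a causal network with any acyclic graph, discrete or continuous variables, and nonparametric mechanisms that mutate independently along a binary tree. Each leaf provides a single sample of the observed variables. Ancestors and mutations are never seen. We prove that, if the mutations are sufficiently varied, the law of these samples determines the number of hidden variables, their state spaces, the entire graph, and the mutation law of every mechanism. Each variable is recovered up to a change of coordinates, which we characterize exactly. This holds even when the only observed variable is one bit. For linear mechanisms on top of an evolving nonlinear encoder, we obtain identification up to permutation and scaling, together with the latent graph.

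## 1 Introduction

The variables that explain a biological outcome are rarely the ones we can measure. A learned representation can stand in for them only if the data rule out every other account of what is hidden.

Our running example is a drug response $Y$ that depends on gene expression $X$ through a cascade of unmeasured pathways $Z$. The data come from cells related by a known lineage tree. Measuring a cell destroys it, so each cell contributes one pair $(x,y)$ and its ancestors contribute nothing. Any step of the cascade may have drifted along the lineage. We would like to know how many pathways there are, what they are, and which acts on which.

Layne et al. (2024) proposed that such a tree can supply the missing information, because closely related environments differ sparsely. Their theorem identifies $Z$ up to permutation and scaling. It assumes an invariant encoder $P(Z\mid X)$, a linear map from $Z$ to $Y$, a known number of latents, and at most one changed weight per arc. It also needs the regression function at every node, including the ancestors. They ask whether linearity, invariance and the known dimension can be dropped. Behind these questions lies a general one: how much of a hidden causal system does its evolution reveal?

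We show that it can reveal all of it. The key assumption is that mechanisms mutate independently and range over a rich class, which includes mutants arbitrarily close to knock-outs. Under this assumption and some regularity conditions, two networks give the same data at the leaves if and only if they are the same network in different coordinates (Theorem 3.8). The only condition on the graph is that each hidden variable has an observed descendant. Hidden chains, bottlenecks and confounders are all recovered. Much of this structure cannot be detected in a fixed system, even by intervening on every observed variable (Ansanelli et al., 2024).

We then return to the linear model of Layne et al. and allow both an evolving encoder and causal edges among the latents (Theorem 3.9). Finally, we show that one large tree suffices for consistent estimation. These results concern identifiability. They give no efficient algorithm, and we show that deep networks can require exponentially many leaves.

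## 2 Problem formulation

The environments are the nodes of a complete binary tree of height $h$, whose arcs have unit length. Each environment has a hidden *state* $\theta=(\theta_j)_{j\in V}$ in a finite product $\Theta=\prod_j\Theta_j$ of standard Borel spaces. We call the coordinates *modules*. A state determines, measurably, an *output* $p_\theta$, which is a probability law on a Polish space $\Omega$. Many states may have the same output.

The state evolves down the tree, independently in the two branches below each node. We observe one draw from $p_\theta$ at each leaf, and these draws are independent given the states. Their joint law is the *leaf law* $\mathbb P_h$. Primes refer to a second model with the same sample space.

### 2.1 Evolving causal networks

In an *evolving network*, $V$ is the node set of a directed acyclic graph $G$. We write $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ for parents and children, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. The variable $Z_j$ takes values in a compact metric space $\mathcal Z_j$ with at least two points, such as a finite set or a cube. For $A\subseteq V$, let $\mathcal Z_A=\prod_{j\in A}\mathcal Z_j$.

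The module $\theta_j$ is the *mechanism* of $Z_j$. It is a kernel $u(dz_j\mid\rho)$ that is weakly continuous in the parent value $\rho\in\mathcal Z_{\mathrm{pa}(j)}$. We call $u(\cdot\mid\rho)$ a *row* of $u$, and give mechanisms the topology of uniform convergence in $\rho$. The *knock-out* $\delta_v$ is the mechanism that sets $Z_j=v$ whatever the parents are.

A set $O\subseteq V$ is observed, and every other node has a descendant in $O$. The output is the law of $g(Z_O)$ for a continuous injective *read-out* $g$:

$$
Z\sim\prod_{j\in V}\theta_j(dz_j\mid z_{\mathrm{pa}(j)}),\qquad p_\theta=\mathrm{Law}\big(g(Z_O)\big).
$$

The objects $V$, $G$, $O$, $\mathcal Z_j$ and $g$ are all unknown. The running example has $O=\{X,Y\}$. Taking $O=V$ gives the usual setting of an unknown nonlinear mixing. At the other extreme, $O$ is a single binary node.

## 3 Identifiability via sparse evolution

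A single environment says little about a network. If a hidden $Z$ with law $\alpha$ drives a bit $Y$ with response $\beta(z)=P(Y=1\mid z)$, the output is just the number $\int\beta\,d\alpha$. The information lies in how the effect of one mutation depends on earlier mutations.

We extract it in two parts. First, we show that the leaves determine how the output responds to any sequence of mutations. Second, we show that these responses determine the network.

### 3.1 Identification of the response to mutations

**Assumption 3.1 (Sparse evolution).** The modules evolve independently in continuous time. Module $j$ jumps from $b$ to $du$ at rate $q_j(b,u)\,\mu_j(du)$, where $\mu_j$ is a probability law and $q_j\ge0$ is bounded, measurable and symmetric. The root state has law $\mu=\bigotimes_j\mu_j$.

The process is therefore stationary and reversible. It is sparse in that each mutation changes one module. The rates need not be small, so an arc may carry many mutations.

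Let $Q$ be the generator. When comparing two models, fix $\Lambda$ larger than all total jump rates in both, and put $J=I+Q/\Lambda$. A step of the Markov kernel $J$ makes at most one mutation.

**Definition 3.2 (Link).** A *link* between two models is a nonempty Borel set $R\subseteq\Theta\times\Theta'$ with a Markov kernel $\hat J$ on $R$ such that, for every $(\theta,\theta')\in R$,

1. $p_\theta=p'_{\theta'}$; and
2. the marginals of $\hat J((\theta,\theta'),\cdot)$ are $J(\theta,\cdot)$ and $J'(\theta',\cdot)$.

A link is a probabilistic bisimulation: each model can imitate the other, one mutation at a time.

**Proposition 3.3.** Under Assumption 3.1, $\mathbb P_h=\mathbb P'_h$ for all $h$ if and only if there is a link that carries a coupling of $\mu$ and $\mu'$.

The proof is in Appendix A.1. Although the tree has unit arcs, analytic continuation determines what would be observed with arcs of other lengths. Arcs of length zero produce exact copies of a hidden state, and many copies reveal the law of its mutants.

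### 3.2 Identification of the network

The next three assumptions are made for every node $j$. For $\phi\in C(\mathcal Z_j)$, write $u\phi(\rho)=\int\phi(z)\,u(dz\mid\rho)$. A *quadratic* is a function $u\mapsto B(u,u)$, where $B$ is a continuous function of two mechanisms that is affine in each.

**Assumption 3.4 (Regularity).** $\Theta_j$ is compact and is the support of $\mu_j$. The function $q_j$ is continuous and positive.

**Assumption 3.5 (Sufficient mechanism variability).**

- (a) $\Theta_j$ contains every knock-out.
- (b) The functions $u\phi$, for $u\in\Theta_j$ and $\phi\in C(\mathcal Z_j)$, are dense in $C(\mathcal Z_{\mathrm{pa}(j)})$.

**Assumption 3.6 (Non-degenerate mutations).** Let $u\sim\mu_j$.

- (a) Almost surely, every row of $u$ has full support.
- (b) A quadratic that does not vanish on all of $\Theta_j$ is almost surely nonzero at $u$.
- (c) If $\mathcal Z_{\mathrm{pa}(j)}$ is infinite, the law of the random row $u(\cdot\mid\rho)$ is different for different $\rho$.

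Knock-outs thus have probability zero and occur only as limits. For finite variables, every absolutely continuous law with full support on the conditional probability tables is allowed, including symmetric laws with equal rates. Appendix A.6 constructs examples for every graph and every choice of state spaces.

**Definition 3.7 (Equivalence).** Two networks are *equivalent* if, after matching their nodes, there is a homeomorphism $z\mapsto z'$ from $\mathcal Z_V$ to $\mathcal Z'_V$ such that:

1. for every $j$, $z_{\mathrm{pa}(j)}$ and $z'_{\mathrm{pa}'(j)}$ determine each other, and so do $z_{\mathrm{fa}(j)}$ and $z'_{\mathrm{fa}'(j)}$;
2. $g(z_O)=g'(z'_{O'})$; and
3. rewriting mechanisms in the new coordinates maps $\Theta_j$ onto $\Theta'_j$ and preserves the mutation rates.

Let $\mathrm{sur}(j)=\{i\in\mathrm{pa}(j):\mathrm{ch}(j)\subseteq\mathrm{ch}(i)\}$ be the set of parents that *surround* $j$.

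**Theorem 3.8 (Identification of arbitrary networks).** Two evolving networks that satisfy Assumptions 3.1 and 3.4–3.6 have the same leaf laws for all $h$ if and only if they are equivalent. In that case $G=G'$, $O=O'$, and

$$
Z'_j=\pi_j\big(Z_j;Z_{\mathrm{sur}(j)}\big)\qquad\text{for all }j. \tag{1}
$$

Each $\pi_j$ is continuous, is a homeomorphism in its first argument, and is the same in all environments.

The proof is in Appendices A.2 and A.3. A variable with no surrounding parent is fully disentangled. The dependence on $\mathrm{sur}(j)$ cannot be removed in general. In a finite network, the values of a hidden $Z_j$ may be permuted according to $Z_{\mathrm{sur}(j)}$, and every child of $j$ can undo the permutation.

The theorem identifies the joint law of the data and all hidden quantities, and hence their posterior. It does not say that one sample determines the mechanisms of its own environment.

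**Proof sketch.** We remove one sink at a time. Mutants near a knock-out shrink the support of the output, and the shape of that support shows which observed node was hit. This matches a sink $j$ of one network with a sink of the other. Knocking out $j$ masks its parents, and the ways in which this loss can be reversed distinguish mutations of $j$ from all others. We can then vary $j$ and the rest of the network separately. A convexity argument shows that deterministic parents of $j$ in one network correspond to deterministic parents in the other. This matches the parent spaces, so the parents can be treated as observed and $j$ deleted.

### 3.3 Identification up to scaling and permutation

Linear mechanisms do not satisfy Assumption 3.5, but Proposition 3.3 still applies to them. Let $G$ be an acyclic graph on $\{1,\dots,k,Y\}$ whose only sink is $Y$, and let

$$
Z_j=\psi_j(X)+\sum_{i\to j}w_{ij}Z_i+\eta_j,\qquad Y=\sum_{i\to Y}w_{iY}Z_i+\epsilon . \tag{2}
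$$

We observe $(X,Y)$. The noises have mean zero given $X$. All input laws have the same null sets, and functions of $X$ are compared modulo these sets.

Each weight is a module with atomless $\mu_j$ and positive $q_j$. The encoder $\psi$ may depend on further modules. At almost every state we require two things:

- $\psi_1,\dots,\psi_k$ are linearly independent.
- For each function $m\ne0$, encoder mutations that change $\mathbb E[Y\mid X]$ by a nonzero multiple of $m$ have rate zero.

The second condition holds for a fixed encoder. It also holds if a feature is redrawn from a Gaussian law of dimension at least two.

**Theorem 3.9 (Disentanglement with an evolving encoder).** Suppose two such models satisfy Assumption 3.1 and have the same leaf laws. Then $k=k'$ and their graphs are isomorphic. Moreover, they can be run jointly on the tree with identical data so that, almost surely, in every environment,

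$$
\mathbb E[Z'_{\sigma(i)}\mid X]=c_i\,\mathbb E[Z_i\mid X]\qquad(i=1,\dots,k).
$$

Here $\sigma$ is a graph isomorphism and $c_i\ne0$, and both may depend on the environment.

The proof is in Appendix A.4. With fixed encoders and no edges among the latents, this gives $\psi'=\mathbf{DP}\psi$ for a diagonal $\mathbf D$ and a permutation $\mathbf P$. That is the conclusion of Layne et al., here obtained for stationary weights from one sample per leaf.

## 4 Consequences and limits

**The running example.** Let $X\to Z_i\to Y$ for $i=1,\dots,k$, with all mechanisms nonparametric and evolving. Since $X$ is not a parent of $Y$, no latent is surrounded. Theorem 3.8 identifies $k$, and identifies each $Z_i$ up to a homeomorphism.

The law of $X$ need not evolve. Suppose that $X$ is a directly observed root with a fixed law of full support in both models. The conditional law of the labels given the inputs is continuous, so the leaf law determines it everywhere. We may therefore give $X$ the same evolving mechanism in both models and apply the theorem.

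**Estimation.** A single realization of the tree is enough.

**Corollary 4.1.** Let $\mathcal C$ be a compact metric family of networks as in Theorem 3.8, on which each $\mathbb P_h$ varies continuously. There is an estimator based on one tree with $n$ leaves with the following property. For every true network in $\mathcal C$ and every $\varepsilon>0$, the estimate is within $\varepsilon$ of an equivalent member of $\mathcal C$ with probability at least $1-Cn^{-c}$. The constants $C,c>0$ do not depend on $n$ or on the state of the root.

The proof is in Appendix A.5.

**Relatedness is necessary.** Suppose one variable is observed and the environments have independent states. Then any network is imitated by a network with a single node, whose mechanism has the law of $p_\theta$. This remains true with infinitely many samples per environment.

**Knock-outs cannot be dropped.** Let $a$ and $(b_0,b_1)$ be redrawn uniformly from $[0,1]$ and $[0,1]^2$ at unit rates. Consider two binary networks:

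$$
\begin{aligned}
P(Z=1)&=a, & P(Y=1\mid Z=z)&=\tfrac34b_z+\tfrac14b_{1-z};\\
P(Z'=1)&=\tfrac14+\tfrac a2, & P(Y=1\mid Z'=z)&=b_z.
\end{aligned}
$$

Their outputs $P(Y=1)$ agree, but they are not equivalent, since $Z'$ is a noisy copy of $Z$. The only assumption that fails is 3.5(a) at $Z'$.

**Depth has an exponential cost.** Take a binary chain $Z_0\to\dots\to Z_k$ with only $Z_k$ observed and uniformly redrawn tables. Compare it with the chain that has one more node above $Z_0$, and give both chains the same last $k$ mechanisms. At a leaf, their outputs differ by at most $\prod_{i=1}^k|\theta_i(1\mid1)-\theta_i(1\mid0)|$, which has mean $3^{-k}$. The leaf laws are thus within $n3^{-k}$ in total variation. Telling the chains apart needs on the order of $3^k$ leaves or more.

## 5 Related work

Layne et al. (2024) is the closest work and the source of our setting. In supervised learning, Lachapelle et al. (2023) obtain disentanglement from sparse linear tasks, and a recent preprint treats nonlinear tasks (arXiv:2612.17731). Both use an encoder shared by all tasks.

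**Changing mechanisms.** Nonparametric causal representations have been identified from counterfactual pairs, unknown interventions and general environments (Brehmer et al., 2022; von Kügelgen et al., 2023; Jin and Syrgkanis, 2023; Ng et al., 2026). These results assume an injective mixing of all latents, which is our case $O=V$. They need only finitely many distributions, whereas we need a growing number of environments with one sample each. The ambiguity from surrounding parents is known from Varıcı et al. (2023) and Jin and Syrgkanis (2023). Ahuja et al. (2023) use the supports of interventional distributions, as one step of our proof does. Perry et al. (2022) and Guo et al. (2023) use sparse or independent mechanism changes to identify fully observed graphs.

**Hidden structure.** Results that recover latent graphs typically impose conditions on how the latents are measured (Jiang and Aragam, 2023; Lee and Gu, 2025; Zhang et al., 2026). Without such conditions, observing and intervening on the visible variables distinguishes causal structures only up to their marginalized DAG (Ansanelli et al., 2024). That object discards all edges among hidden variables. To our knowledge, no earlier result identifies an unrestricted hidden graph and its continuous variables from passive observation of one bit per environment.

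**Processes on trees.** Chang (1996) identifies finite Markov models on trees when the states of the leaves are observed. Hormoz et al. (2016) estimate cell-state transitions from lineages and endpoint measurements. The idea that copying a process lets one test bisimilarity is due to Larsen and Skou (1991); see also van Breugel et al. (2005). Our nested laws resemble the iterated degree measures of Grebík and Rocha (2022). Proposition 3.3 adds that noisy samples, all taken at the same time on a fixed binary tree, already have this testing power.

## 6 Conclusion

Independent mutations along a tree act as experiments on every mechanism of a causal system, including mechanisms far from any measurement. We have shown that, when the mutations are varied enough, the leaves determine the system up to equivalence. The encoder need not be invariant, the mechanisms need not be linear, and the number of latents need not be known.

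Several questions remain. We do not know whether Assumption 3.6(c) is necessary, or what survives when some mechanisms never mutate. Irreversible differentiation is outside Assumption 3.1. It would also be valuable to find efficient estimators and explicit sample bounds for shallow networks.

## References

- Ahuja, Mahajan, Wang and Bengio (2023). Interventional causal representation learning. ICML.
- Ansanelli, Wolfe and Spekkens (2024). Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686.
- Brehmer, de Haan, Lippe and Cohen (2022). Weakly supervised causal representation learning. NeurIPS.
- van Breugel, Mislove, Ouaknine and Worrell (2005). Domain theory, testing and simulation for labelled Markov processes. *Theoretical Computer Science*.
- Chang (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*.
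- Cifarelli and Regazzini (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*.
- *Disentanglement from nonlinear task sparsity* (2026). arXiv:2612.17731.
- Grebík and Rocha (2022). Fractional isomorphism of graphons. *Combinatorica*.
- Guo, Tóth, Schölkopf and Huszár (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. NeurIPS.
- Hormoz et al. (2016). Inferring cell-state transition dynamics from lineage trees and endpoint single-cell measurements. *Cell Systems*.
- Jiang and Aragam (2023). Learning nonparametric latent causal graphs with unknown interventions. arXiv:2306.02899.
- Jin and Syrgkanis (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
- von Kügelgen et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. NeurIPS.
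- Lachapelle et al. (2023). Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. ICML.
- Larsen and Skou (1991). Bisimulation through probabilistic testing. *Information and Computation*.
- Layne, Hartford, Lachapelle, Blanchette and Sridhar (2024). Sparsity regularization via tree-structured environments for disentangled representations. arXiv:2405.20482.
- Lee and Gu (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
- Ng, Xie, Dong, Spirtes and Zhang (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
- Perry, von Kügelgen and Schölkopf (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. arXiv:2206.02013.
- Varıcı, Acartürk, Shanmugam, Kumar and Tajer (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
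- Zhang, Wang and Gu (2026). Discrete causal representation learning. arXiv:2603.25017.

## A Appendix

We write $\mathcal P(S)$ for the probability laws on $S$, with the weak topology.

### A.1 Proof of Proposition 3.3

Suppose a link carries a coupling of $\mu$ and $\mu'$. Draw the root pair from that coupling. Along each arc, apply $\hat J$ at the times of a Poisson process of rate $\Lambda$. Each model then evolves correctly and the outputs always agree, so the leaf laws are equal.

Conversely, assume that the leaf laws are equal.

**Step 1: other arc lengths.** Consider a complete binary tree of height $d$ whose arcs at level $l$ have length $t_l\ge0$. We claim that the two models have the same leaf law on this tree. For positive integers $t_l$ this is immediate, because that law is a marginal of $\mathbb P_{t_1+\dots+t_d}$.

Write the generator of module $j$ as $Q_j=K_j-\lambda_j$, where $K_jf(b)=\int q_j(b,u)f(u)\,\mu_j(du)$ and $\lambda_j=K_j1$. On $L^2(\mu_j)$ it is self-adjoint and nonpositive. Hence $e^{zQ_j}$ is an $L^2$ contraction for $\operatorname{Re}z\ge0$. Also $\|K_jf\|_\infty\le\|q_j\|_\infty\|f\|_2$. Duhamel's formula,

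$$
e^{zQ_j}=e^{-z\lambda_j}+z\int_0^1e^{-(1-x)z\lambda_j}K_je^{xzQ_j}\,dx,
$$

therefore bounds the norm of $e^{zQ_j}$ on bounded functions by $1+|z|\,\|q_j\|_\infty$. So $e^{zQ}=\prod_je^{zQ_j}$ grows at most polynomially on the right half-plane.

Attach a bounded test function $\phi_\ell$ to each leaf, and put $f_\ell(\theta)=\int\phi_\ell\,dp_\theta$. If a node $v$ is joined to its children $v_1,v_2$ by arcs of length $t_l$, put

$$
f_v=(e^{t_lQ}f_{v_1})(e^{t_lQ}f_{v_2}).
$$

The expected product of the test functions is $\int f_{\mathrm{root}}\,d\mu$. This is an entire function of $(t_1,\dots,t_d)$, with polynomial growth when all real parts are nonnegative.

By the Blaschke condition, a bounded analytic function on the right half-plane that vanishes at all positive integers is zero. Dividing by a power of $1+z$ extends this to functions of polynomial growth. Applying it to the difference between the two models, one variable at a time, proves the claim.

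Levels of length zero now let us copy states. For any $t>0$, any $n$, and any power of two $M$, the models have the same data law on the $M$-ary tree of height $n$ with arcs of length $t$ and $M$ samples per leaf.

**Step 2: types.** Fix $t=1/(4\Lambda)$. Regard the two processes as one process on the disjoint union $\Theta\sqcup\Theta'$, and let $P=e^{tQ}$. Put $S_0=\mathcal P(\Omega)$ and $S_{n+1}=\mathcal P(S_n)$, with the successive Wasserstein metrics built from a bounded metric on $\Omega$. Define

$$
\tau_0(\theta)=p_\theta,\qquad \tau_{n+1}(\theta)=\text{the law of }\tau_n\text{ under }P(\theta,\cdot).
$$

On the $M$-ary tree, assign to each leaf the empirical law of its samples. Assign to every other node the empirical law of the values assigned to its children. Let $e_n(\theta)$ be the expected distance between the value at a node of height $n$ and $\tau_n(\theta)$, given that the node has state $\theta$.

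As $M\to\infty$, the law of large numbers for empirical measures gives $e_0\to0$ and $e_{n+1}\le Pe_n+o(1)$ pointwise. By bounded convergence, $e_n\to0$ for all $n$. Step 1 then shows that $\tau_n$ has the same law under $\mu$ and $\mu'$.

The probability of no jump in time $t$ is at least $e^{-1/4}>2/3$. So $\tau_n(\theta)$ is the unique atom of $\tau_{n+1}(\theta)$ with mass at least $2/3$. On the set of laws that have such an atom, the atom is a continuous function of the law. Thus $\tau_n$ is a function of $\tau_{n+1}$, and it is the same function in both models. It follows that the *type* $\tau=(\tau_0,\tau_1,\dots)$ has the same law under $\mu$ and $\mu'$.

**Step 3: the link.** The operator $P$ maps bounded measurable functions of $\tau_n$ to functions of $\tau_{n+1}$. The $\sigma$-fields $\sigma(\tau_n)$ increase, so by the monotone class theorem $P$ preserves the bounded $\sigma(\tau)$-measurable functions. Since $\|tQ\|\le1/2<\log2$, the operator $Q=t^{-1}\log P$ is a norm-convergent power series in $P-I$. Hence $Q$ and $J$ preserve these functions too.

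Let $R=\{(\theta,\theta'):\tau(\theta)=\tau(\theta')\}$. For a pair in $R$, the outputs agree, and $\tau$ has the same law under $J(\theta,\cdot)$ and $J'(\theta',\cdot)$. Couple these two measures by drawing the common type and then drawing both states independently given it. Kernels on standard Borel spaces disintegrate measurably, so this defines $\hat J$. The same construction couples $\mu$ and $\mu'$ on $R$. ∎

### A.2 Useful lemmas

Here and in Appendix A.3, the networks satisfy the assumptions of Theorem 3.8. *Generic* means outside a $\mu$-null set. The joint law of $Z$ is continuous in $\theta$ and affine in each mechanism.

**Lemma A.1 (Genericity).** Let $F:\Theta\to\mathbb R$ be continuous and a quadratic in each mechanism separately. If $F\not\equiv0$, then $F\ne0$ at generic states. If $F$ depends on $\theta_i$, then at a generic state almost every mutation of $i$ changes $F$.

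*Proof.* Start from a state where $F\ne0$, and replace its coordinates one at a time by independent draws from the $\mu_j$. By Assumption 3.6(b), $F$ stays nonzero almost surely. For the second claim, apply the same argument to $F(\theta)-F(\theta_{-i},u)$ as a function of $(\theta,u)$. ∎

**Lemma A.2 (Influence).** Let $l$ be $i$ or a descendant of $i$. One can choose the mechanisms other than $\theta_i$, with all parents of $i$ knocked out, so that two knock-outs at $i$ give different laws to $Z_l$.

*Proof.* Take a directed path from $i$ to $l$ and knock out every node off the path. Two distinct knock-outs give different laws to $Z_i$. If they give different laws to a node on the path, they give different laws to the parent vector of the next node. By Assumption 3.5(b), some mechanism of that next node keeps the two laws apart. ∎

**Lemma A.3 (Links).** Let $R$ be a link and $\bar R$ its closure.

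- (a) Given sets $A,A'$ of full measure, $R$ can be shrunk to a link inside $A\times A'$.
- (b) Outputs agree on $\bar R$. Given a pair in $\bar R$, any change of one mechanism on one side can be *answered* by changing at most one mechanism on the other side, so that the new pair is in $\bar R$.
- (c) For continuous $F:\mathcal P(\Omega)\to\mathbb R$, we have $J(F\circ p)(\theta)=J'(F\circ p')(\theta')$ on $\bar R$.

*Proof.* (a) Put $A_\infty=\{\theta:J^n(\theta,A)=1\text{ for all }n\ge0\}$. This set is absorbing, and it has full measure because $\mu J=\mu$. Each $q_j$ is bounded away from zero, so every mechanism eventually mutates. On the event that all have mutated by step $n$, the state at step $n$ has a law absolutely continuous with respect to $\mu$. The chain therefore enters $A_\infty$ almost surely from any start. The same holds for $A'_\infty$, so $R\cap(A_\infty\times A'_\infty)$ is nonempty and absorbing.

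(b) Outputs agree by continuity. For a pair in $R$, the support of $\hat J$ is a compact subset of $\bar R$. It projects onto the supports of $J(\theta,\cdot)$ and $J'(\theta',\cdot)$. These consist of all states that differ from $\theta$, or from $\theta'$, in at most one mechanism. For a limit of pairs in $R$, make the same change in each pair and take a convergent subsequence of the answers.

(c) The identity holds on $R$, and both sides are continuous. ∎

**Lemma A.4 (Form of an equivalence).** Equivalent networks satisfy $G=G'$, $O=O'$ and (1), and they have the same leaf laws.

*Proof.* Let $D_j\subseteq\mathrm{fa}(j)$ be the set of coordinates of $z$ on which $z'_j$ depends. If $j\notin D_j$, then $z'_j$ is a function of $z_{\mathrm{pa}(j)}$ and hence of $z'_{\mathrm{pa}'(j)}$. This is impossible because $z'$ ranges over a full product. So $j\in D_j$.

If $j\in\mathrm{pa}'(c)$, then $D_j\subseteq\mathrm{pa}(c)$, so $j\in\mathrm{pa}(c)$. By symmetry $G=G'$, and the same inclusions give $D_j\subseteq\{j\}\cup\mathrm{sur}(j)$. For fixed parents, $z_j$ and $z'_j$ determine each other, which gives (1). If $j\in O'$, then $D_j\subseteq O$, so $j\in O$. By symmetry $O=O'$.

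The triangular map (1) carries the joint law at a state to the joint law at the rewritten state. It preserves the mutation rates, and hence their unique stationary laws $\mu_j$. So the leaf laws agree. ∎

### A.3 Proof of Theorem 3.8

By Proposition 3.3 and Lemma A.4, it suffices to prove that **linked networks are equivalent**. We use induction on $|V|$. By Lemma A.3(a), we may assume whenever needed that both states of every pair in the link $R$ are generic.

A generic output has support $g(\mathcal Z_O)$, so the two read-outs have the same image. We take $\Omega$ to be this image. It carries two systems of coordinates, $z_O$ and $z'_{O'}$. If $V$ is empty, then $\Omega$ is a point and $V'$ is empty too. Assume from now on that $V$ is not empty.

**Step 1: a common sink.** Fix $(\theta,\theta')\in R$. All rows of all its mechanisms have full support. By Lemmas A.1 and A.2, we may also assume the following in both networks:

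$$
\text{if }i\in O\text{ is not a sink, two knock-outs at }i\text{ give different laws to }Z_{O\setminus i}. \tag{3}
$$

For continuous kernels, the support of the joint law is the closure of the set of $z$ such that each $z_l$ lies in the support of its row. This follows by induction along a topological order.

Let $p_{i,u}$ be the output after $\theta_i$ is replaced by $u$. Call it *deficient* if its support is not all of $\Omega$. It is never deficient when $i$ is hidden. For $i\in O$ we have three facts.

- **(S1)** The support of $p_{i,u}$ is the closure of the set of $z_O$ such that $z_i\in\operatorname{supp}u(\cdot\mid\rho)$ for some $\rho$ that agrees with $z_O$ on $\mathrm{pa}(i)\cap O$.
- **(S2)** The output of any state with mechanism $u$ at $i$ is supported inside $\operatorname{supp}p_{i,u}$.
- **(S3)** If $p_{i,u}$ is deficient, membership in its support depends on $z_i$, and only on $z_{\mathrm{fa}(i)\cap O}$. Deficient outputs that come from different nodes therefore have different supports, since otherwise each node would be a parent of the other.

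For $i\in O$, let $B_i$ be the set of deficient outputs $p_{i,u}$. These sets are disjoint by (S3), and knock-outs make them nonempty. Lemma A.3(b) gives $\bigcup_iB_i=\bigcup_lB'_l$. We show that these two partitions coincide.

Suppose $p_1,p_2\in B_i$, with $p_1\in B'_l$, $p_2\in B'_m$ and $l\ne m$. Change mechanism $i$ to obtain $p_1$. The answer must change mechanism $l$. Now change mechanism $i$ again to obtain $p_2$. This answer cannot be at $l$, because $p_2\notin B'_l$. So the new mechanism at $l$ stays in place, and (S2) gives $\operatorname{supp}p_2\subseteq\operatorname{supp}p_1$. Exchanging $p_1$ and $p_2$ shows that the supports are equal, which contradicts (S3) in the second network. The same argument applies with the networks exchanged.

We may thus name the observed nodes so that $O=O'$ and $B_i=B'_i$. A knock-out at $i$ in the second network has support $\{z'_i=v\}$. By (S3) and symmetry,

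$$
z'_i\text{ is a function of }z_{\mathrm{fa}(i)\cap O},\qquad z_i\text{ is a function of }z'_{\mathrm{fa}'(i)\cap O}. \tag{4}
$$

Let $j$ be a sink of $G$. It is observed. Put $r=z_{O\setminus j}$ and $r'=z'_{O\setminus j}$. By (4), $r'$ is a function of $r$. Changes at $j$ in the first network do not affect the law of $r$, so all members of $B_j=B'_j$ give the same law to $r'$. By (3), $j$ is a sink of $G'$.

Now (4) shows that $r$ is also a function of $r'$. By compactness this correspondence is a homeomorphism, and we identify $r$ with $r'$. For fixed $r$, the coordinates $z_j$ and $z'_j$ determine each other.

**Step 2: mutations of the sink are matched with each other.** Write $\theta=(\xi,b)$ with $b=\theta_j$, and likewise $\theta'=(\xi',b')$. Fix a knock-out $o=\delta_{v_0}$ at $j$.

In any pair of $R$, replace $b$ by $o$. The new output has support $\{z_j=v_0\}$. Membership in this set depends on $z'_j$, and only on $z'_{\mathrm{fa}'(j)}$. As in (S3), the answer must change $b'$, say to $o'$. By (S1), each row of $o'$ is the point mass at the one value of $z'_j$ for which $z_j=v_0$. Hence $o'$ does not depend on the pair.

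Take a dense sequence $(\phi_n)$ in the unit ball of $C(\mathcal Z_j)$, and put $\|\nu\|^2=\sum_n2^{-n}(\int\phi_n\,d\nu)^2$ for signed measures $\nu$. Let $\alpha_\xi$ be the law of $Z_{\mathrm{pa}(j)}$, and write $\alpha u=\int u(\cdot\mid\rho)\,\alpha(d\rho)$. Define

$$
H(\alpha)=\int\|\alpha u-\delta_{v_0}\|^2\,q_j(o,u)\,\mu_j(du).
$$

Apply Lemma A.3(c) at $((\xi,o),(\xi',o'))$ to $F(p)=\|\mathrm{Law}_p(z_j)-\delta_{v_0}\|^2$. The left side equals $H(\alpha_\xi)/\Lambda$. So, on $R$, the value $H(\alpha_\xi)$ is determined by $\xi'$. The law of $r$ is also determined by $\xi'$.

For every $i\ne j$, one of these two quantities depends on $\theta_i$. If $i$ is in $O\setminus j$ or has a descendant there, the law of $r$ does, by Lemma A.2.

Otherwise $i$ is an ancestor of $j$. Let $\alpha_v$ be the law of $Z_{\mathrm{pa}(j)}$ under the knock-out $\delta_v$ at $i$. By Lemma A.2, choose the other mechanisms so that the parents of $i$ are constant and $\alpha_v$ is not constant in $v$. A generic mechanism at $i$ then gives $\alpha=\int\alpha_v\,m(dv)$ for a law $m$ of full support. We have

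$$
\int H(\alpha_v)\,m(dv)-H(\alpha)=\iint\|(\alpha_v-\alpha)u\|^2\,q_j(o,u)\,\mu_j(du)\,m(dv)>0,
$$

because the integrand is continuous and, by Assumption 3.5(b), not identically zero. So $H(\alpha_\xi)$ depends on $\theta_i$.

By Lemma A.1, at generic states almost every mutation of $\xi$ changes one of the two quantities. It must therefore be accompanied, under $\hat J$, by a mutation of $\xi'$. The converse holds by symmetry. Almost every mutation of $b$ changes the output, so it must be accompanied by a mutation of $b'$, and conversely. Thus, almost surely, a step of $\hat J$ changes both $\xi$ and $\xi'$, or both $b$ and $b'$, or nothing.

Repeating the proof of Lemma A.3(b) for each kind of step, and then iterating, gives the following.

- **(M)** In $\bar R$, any change of $b$ can be answered by changing only $b'$. Any change of $\xi$, in any number of mechanisms, can be answered by changing only $\xi'$. The same holds with the networks exchanged.

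**Step 3: deterministic parents are matched with each other.** Let $\tilde O=(O\setminus j)\cup\mathrm{pa}(j)$ and $\mathcal S=\mathcal Z_{\tilde O}$. A point $s\in\mathcal S$ specifies $r$ and the parent value $\rho$ of $j$. Let $a_\xi$ be the law of $Z_{\tilde O}$. By knocking out all nodes, every point mass arises as some $a_\xi$.

For $a\in\mathcal P(\mathcal S)$, let $a\cdot u$ be the output obtained by drawing $s$ from $a$ and then $z_j$ from $u$. Let $T(a)$ be the law of the random output $a\cdot u$ when $u\sim\mu_j$. It is continuous in $a$. For the point mass at $s$ we write $s\cdot u$ and $T(s)$. Testing against products $f(r)\phi(z_j)$, Assumption 3.5(b) and the Stone–Weierstrass theorem give

$$
a_1\cdot u=a_2\cdot u\ \text{ for all }u\in\Theta_j\quad\Longrightarrow\quad a_1=a_2. \tag{5}
$$

From a pair in $R$, run $\hat J$ and cancel every step that changes $(\xi,\xi')$. The pair stays in $R$, so the outputs stay equal. The laws of $b$ and $b'$ converge to $\mu_j$ and $\mu'_j$, because $q_j$ and $q'_j$ are bounded away from zero. Hence

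$$
T(a_\xi)=T'(a'_{\xi'}) \tag{6}
$$

on $R$, and by continuity on $\bar R$.

*Claim. If a pair in $\bar R$ has $a_\xi=\delta_{s_0}$, then $a'=a'_{\xi'}$ is a point mass.*

Put $d(s)=\operatorname{dist}(r,r_0)+\operatorname{dist}(\rho,\rho_0)$. For $s'\in\mathcal S'$ define

$$
D(s')=\min\Big\{\int d(s)\,a(ds)\;:\;a\in\mathcal P(\mathcal S),\ T(a)=T'(s')\Big\}.
$$

The constraint set is compact, and it is nonempty by (M) and (6). The function $D$ is nonnegative and lower semicontinuous.

Fix $\varepsilon>0$. By Assumption 3.5(b), choose $u$ and $\phi$ with $|u\phi-\operatorname{dist}(\cdot,\rho_0)|\le\varepsilon$. The function $f=\operatorname{dist}(r,r_0)+\phi(z_j)$ on $\Omega$ then satisfies

$$
\Big|\int f\,d(a\cdot u)-\int d(s)\,a(ds)\Big|\le\varepsilon\qquad\text{for all }a.
$$

Change $b$ to $u$, and let $u'$ be the answer given by (M). Then $s_0\cdot u=a'\cdot u'$. From this new pair, and for any $s'$, change $\xi'$ so that its law on $\mathcal S'$ is $\delta_{s'}$. The answer $\zeta$ satisfies $a_\zeta\cdot u=s'\cdot u'$ and $T(a_\zeta)=T'(s')$. Therefore $\int f\,d(s'\cdot u')\ge D(s')-\varepsilon$. Averaging over $a'$ gives

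$$
\varepsilon\ge\int f\,d(s_0\cdot u)=\int f\,d(a'\cdot u')\ge\int D\,da'-\varepsilon .
$$

Since $\varepsilon$ is arbitrary, $D=0$ almost everywhere under $a'$. Together with (6), this says that $T'(s')=T(s_0)=T'(a')$ for $a'$-almost every $s'$.

Now take any $f\in C(\Omega)$. For almost every $s'$, the function $u'\mapsto\int f\,d(s'\cdot u')$ has the same $L^2(\mu'_j)$ norm as the average of these functions under $a'$. By strict convexity of the squared norm, almost all of them equal that average. By continuity, for every $u'$ the output $s'\cdot u'$ is the same for all $s'\in\operatorname{supp}a'$. By (5) in the second network, this support is a single point. This proves the claim.

The claim also holds with the networks exchanged. Combining it with (M) and (6), every pair in $\bar R$ satisfies

$$
\{(T(s),\,s\cdot b):s\in\mathcal S\}=\{(T'(s'),\,s'\cdot b'):s'\in\mathcal S'\}. \tag{7}
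$$

**Step 4: matching the parent spaces.** The map $s\mapsto(T(s),s\cdot b)$ is continuous and determines $r$. For generic $b$ it is injective. Indeed, if $\mathcal Z_{\mathrm{pa}(j)}$ is infinite, then $s\mapsto T(s)$ is injective by Assumption 3.6(c). If it is finite, the rows of a generic $b$ are distinct by Assumptions 3.5(b) and 3.6(b).

So, by (7) and compactness, each pair in $R$ defines a homeomorphism $\kappa:\mathcal S\to\mathcal S'$. It depends only on $(b,b')$ and satisfies

$$
T'(\kappa s)=T(s),\qquad \kappa s\cdot b'=s\cdot b\qquad\text{for all }s. \tag{8}
$$

Let $\mathcal K$ be the set of all homeomorphisms that satisfy the first identity in (8). It is countable. In the infinite case it has one element, by injectivity of $s\mapsto T(s)$. In the finite case each element preserves $r$, so it is a locally constant family, indexed by $r$, of bijections between two finite sets. A compact metric space has only countably many clopen subsets.

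For each pair in $R$, there is a $\lambda\in\mathcal K$ with $a'_{\xi'}=\lambda_*a_\xi$. To see this, mutate $b$ to $u$ under $\hat J$ and apply (8) to the new pair. For almost every $u$, some $\lambda\in\mathcal K$ satisfies

$$
a_\xi\cdot u=(\lambda^{-1}_*a'_{\xi'})\cdot u.
$$

By countability, one $\lambda$ works on a set of $u$ of positive measure. The identity is affine in $u$, so by Assumption 3.6(b) it holds for all $u\in\Theta_j$. Now (5) gives $a'_{\xi'}=\lambda_*a_\xi$.

For any such $\lambda$, equality of the outputs and (8) give

$$
a_\xi\cdot b=(\gamma_*a_\xi)\cdot b,\qquad\text{where }\gamma=\kappa^{-1}\lambda. \tag{9}
$$

There are only countably many possible maps $\gamma$. If $\gamma$ is not the identity, then (9) fails at some state: take $a_\xi=\delta_s$ with $\gamma s\ne s$, and use (5). By Lemma A.1 it fails at generic states. After shrinking $R$, we therefore have $\lambda=\kappa$.

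Thus $\kappa$ is the unique element of $\mathcal K$ with

$$
a'_{\xi'}=\kappa_*a_\xi. \tag{10}
$$

It is determined by $(\xi,\xi')$ alone, and also by $(b,b')$ alone. A step of $\hat J$ leaves one of these pairs unchanged, so it preserves $\kappa$.

**Step 5: removing the sink.** Fix a pair in $R$ and its map $\kappa$. Say that $u\in\Theta_j$ *corresponds* to $u'\in\Theta'_j$ if $\kappa s\cdot u'=s\cdot u$ for all $s$. This relation is closed and one-to-one. Since $\hat J$ preserves $\kappa$, almost every $u$ and almost every $u'$ has a partner. By compactness, the relation is a homeomorphism from $\Theta_j$ to $\Theta'_j$.

The coupling $\hat J$ shows that this homeomorphism carries the jump measure at $b$ to the jump measure at $b'$. The same is true at almost every mutant of $b$. By continuity of $q_j$ and $q'_j$, it is true at every mechanism.

Suppose $s_1$ and $s_2$ agree on $\mathrm{pa}(j)$. By (4), $z'_j$ has the same law under $s_1\cdot u$ and $s_2\cdot u$, for every $u$. So every $u'\in\Theta'_j$ has the same row at $\kappa s_1$ and $\kappa s_2$. By Assumption 3.5(b), these two points agree on $\mathrm{pa}'(j)$. By symmetry, the two parent vectors of $j$ determine each other under $\kappa$.

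Delete $j$ from both networks. Let the observed sets be $\tilde O$ and $\tilde O'$, with read-outs the identity and $\kappa^{-1}$. The smaller networks satisfy all the assumptions. Hold $(b,b')$ fixed, take the corresponding section of $R$, and cancel every step of $\hat J$ that changes $(b,b')$. By Step 2 and (10), this is a link between the smaller networks. By induction they are equivalent, through a homeomorphism that acts as $\kappa$ on the observed coordinates.

Extend this homeomorphism by the coordinate $z'_j$, which is a function of $z_O$. The extension is a homeomorphism, because $z_j$ and $z'_j$ determine each other for fixed $r$. It respects the original read-outs, because $\kappa$ preserves $r$. The parent vectors of $j$ determine each other, and by (4) so do the families. The induced map on the mechanisms of $j$ is the correspondence above, which preserves the mutation rates. The original networks are therefore equivalent. ∎

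### A.4 Proof of Theorem 3.9

Write $m_i=\mathbb E[Z_i\mid X]$ and $m_Y=\mathbb E[Y\mid X]$. At generic states, $m_1,\dots,m_k$ are linearly independent, because they are a unit triangular transform of the $\psi_i$.

Let $\beta_{jl}$ be the sum, over directed paths from $j$ to $l$, of the products of their weights, with $\beta_{jj}=1$. Whenever such a path exists, $\beta_{jl}$ is a nonzero polynomial and is generically nonzero. By (2), adding $\delta$ to $w_{ij}$ has the effect

$$
m_l\longmapsto m_l+\delta\,\beta_{jl}\,m_i\qquad(l=1,\dots,k,Y). \tag{11}
$$

Take the link from Proposition 3.3. Restrict it to the absorbing sets $A_\infty$ and $A'_\infty$ of generic states, defined as in Lemma A.3(a). They have full measure, so the restricted link still carries the coupling of $\mu$ and $\mu'$.

Fix a pair in the link. The change in $m_Y$ in one step has the same law in both models. By (11) and the condition on encoder mutations, this change is a nonzero element of a given line with positive probability exactly when that line is one of $\mathbb Rm_1,\dots,\mathbb Rm_k$. So the two models have the same set of lines. Hence $k=k'$, and we may number the latents so that $m'_i=c_im_i$ with $c_i\neq0$.

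For a latent $j$, let $D(j)$ consist of $j$ and its latent descendants, and put $D(Y)=\emptyset$. By (11) and linear independence, a mutation of $w_{ij}$ removes from the set of lines exactly those indexed by $D(j)$. It changes $m_Y$ along $\mathbb Rm_i$, so it is almost surely coupled with a mutation of some weight $w'_{ij'}$. The new pair is in the link, so its two sets of lines agree again. Hence $D(j)=D'(j')$. By symmetry,

$$
\{D(j):j\in\mathrm{ch}(i)\}=\{D'(j'):j'\in\mathrm{ch}'(i)\}\qquad\text{for all }i.
$$

Taking unions and adding $i$ gives $D(i)=D'(i)$. By acyclicity, distinct nodes have distinct sets $D$, so $\mathrm{ch}(i)=\mathrm{ch}'(i)$. The numbering is therefore a graph isomorphism. Running the link along the tree, as in Appendix A.1, gives the joint realization. ∎

### A.5 Proof of Corollary 4.1

A *clade* is the subtree below a node. Choose continuous functions $\phi_1,\phi_2,\dots$, bounded by one, whose expectations determine all the leaf laws. Each $\phi_i$ is a function of the samples in a clade of some height $h_i$. Let $\hat\phi_i$ be its average over the clades of that height, or zero if $h_i>h$. The estimator minimizes $\sum_i2^{-i}|\hat\phi_i-\mathbb E_{\mathcal N}\phi_i|$ over $\mathcal N\in\mathcal C$.

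Write $\mathbb E\phi_i$ for the stationary expectation under the true network. By Theorem 3.8 and compactness, there is $\delta>0$ such that

$$
\sum_i2^{-i}|\mathbb E_{\mathcal N}\phi_i-\mathbb E\phi_i|\ge\delta
$$

whenever $\mathcal N$ is at distance at least $\varepsilon$ from the true equivalence class. An error therefore forces $|\hat\phi_i-\mathbb E\phi_i|\ge\delta/4$ for one of finitely many $i$.

Let $q_*=\min_j\min q_j>0$. Each mechanism is redrawn from $\mu_j$ at rate at least $q_*$. So, from any start, the law of the state after time $d$ is within $|V|e^{-q_*d}$ of $\mu$ in total variation.

Put $L=h-h_i$. For all but a fraction $2^{-L/2}$ of the pairs of clades, their roots lie more than $L/2$ levels below their last common ancestor. Given the state of that ancestor, the two clades are independent. The mean squared error of $\hat\phi_i$ is therefore at most

$$
4\cdot2^{-L/2}+4|V|^2e^{-q_*L}.
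$$

Since $n=2^h$, Chebyshev's inequality completes the proof. ∎

### A.6 Remarks on the assumptions

Assumptions 3.4–3.6 can be met for every graph and all compact metric state spaces.

Let $\Theta_j$ be the set of kernels that are 1-Lipschitz from $\mathcal Z_{\mathrm{pa}(j)}$ to $\mathcal P(\mathcal Z_j)$ with the Wasserstein metric. This set is compact and convex, and it contains the knock-outs. For a Lipschitz function $f$ and small $\varepsilon$, it contains the kernel that puts masses $\frac12\pm\varepsilon f(\rho)$ on two fixed points. So $f=u\phi$ for suitable $u$ and $\phi$, and Assumption 3.5 holds.

Take a dense sequence $(u_n)_{n\ge1}$ in $\Theta_j$. Let $\mu_j$ be the law of $u=\sum_nD_nu_n$, where $(D_n)$ has the Dirichlet law with parameters $c_n=2\cdot3^{-n}$. Let $q_j$ be any positive, continuous, symmetric function.

Each $D_n$ is close to one with positive probability, so $\mu_j$ has support $\Theta_j$. Almost surely all $D_n$ are positive. Since the $u_n$ approximate every knock-out, all rows of $u$ then have full support.

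A quadratic that does not vanish on all of $\Theta_j$ is nonzero at some $u_n$. Write $u=D_nu_n+(1-D_n)\bar u$, where $D_n$ has a Beta law and is independent of $\bar u$. Given $\bar u$, the quadratic is a polynomial in $D_n$ that is nonzero at one. It is therefore almost surely nonzero.

Finally, fix $\phi$ and put $x_n=u_n\phi(\rho)$. Since $\sum_nc_n=1$, the identity of Cifarelli and Regazzini (1990) gives, for small $|t|$,

$$
\mathbb E\Big[\big(1+t\textstyle\sum_nD_nx_n\big)^{-1}\Big]=\prod_n(1+tx_n)^{-c_n}.
$$

So the law of the row $u(\cdot\mid\rho)$ determines all moments of the measure $\sum_nc_n\delta_{x_n}$, and hence the measure itself. Distinct subsets of the $c_n$ have distinct sums, so it determines every $x_n$. As $\phi$ varies, Assumption 3.5(b) shows that it determines $\rho$. This is Assumption 3.6(c).
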